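# A Short Proof of the Rate Region for Multi-Terminal Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghighatshoar showed that two linearly correlated sources, measured separately by spatially coupled Gaussian matrices, can be recovered by multi-terminal approximate message passing (MAMP) throughout a Slepian–Wolf region given by their Rényi information dimensions. In this paper, a short and self-contained proof of this theorem is given. Fixing a suitable ratio between the signal-to-noise ratios of the two terminals reduces the state evolution to one scalar inequality. A harmonic sum and a geometric sum then bound its solution by an explicit wave that advances one block per iteration. No potential function, continuum limit, successive decoding or time sharing is needed, and the distortion is shown to decay exponentially in the number of iterations. The state evolution is also proved in full.

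**Index Terms.** Approximate message passing, spatial coupling, state evolution, Rényi information dimension, distributed compressed sensing.

## I. Introduction

Let $x,y\in\mathbb R^n$ hold the first $n$ samples of a memoryless source $(X,Y)$. Terminal $T_X$ sends $u=Ax$, terminal $T_Y$ sends $v=By$, and a common decoder estimates both signals. The measurement rates $\rho_x,\rho_y$ are the limiting numbers of rows of $A,B$ per sample. The main result of Haghighatshoar [1, Theorem 3] is that spatially coupled matrices and MAMP give negligible mean square error for a linearly correlated source whenever

$$\rho_x>d(X|Y),\qquad \rho_y>d(Y|X),\qquad \rho_x+\rho_y>d(X,Y), \tag{1}$$

where $d$ is the Rényi information dimension (RID).

In [2], the RID was identified as the limit of analog compression, and in [3] it was computed for linearly correlated vectors. In [4], spatial coupling was predicted to bring message passing to this limit for one terminal. This was proved in [5] for the AMP algorithm of [6]. That proof has two parts. A state evolution (SE) theorem [7], [8] reduces the algorithm to a deterministic recursion, and the recursion is then studied through a continuum limit and a perturbation argument. The shortest treatment of the second part known to us is in [10], where it is deduced from the potential-function theorem of [9].

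In [1], the single-terminal theorem is applied to $X$. Its proof is then invoked again for $Y$, in the limit where $X$ is known. This gives one corner of (1), symmetry gives the other, and time sharing gives the rest.

In this paper, we treat every point of (1) directly, in two steps.

1. We choose the ratio of the two signal-to-noise ratios so that both terminals have spare measurements at low noise (Lemma 1).
2. We show by induction that the error of block $i$ at time $t$ is at most a constant times $\lambda^{(t-i)_+}$, for some $\lambda<1$ (Lemma 2).

Apart from textbook probability, the only result we quote is the rank formula of [3], which translates the hypothesis (1) into linear algebra. In particular, we assume no theorem on AMP or on spatial coupling.

Several ingredients have earlier sources. Our weight matrix is the band of [11], [12] with its rows normalized. Those papers also follow a decoding front by induction and a harmonic sum, for sparse regression codes, where the error function is asymptotically a step. Comparison with moving profiles appears in [5], [13]. The low-noise bound in Lemma 1 is a vector form of a result of [14], and rescaling coordinates to adjust the diagonal of a projection is familiar from [15]. Appendix A uses Bolthausen's conditioning [16], [7], in the Gram–Schmidt form of [17] (see also [18]), with Wasserstein convergence as in [19]. Our contribution is the explicit geometric wave and the reduction of both terminals to it.

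## II. Rényi Information Dimension and MMSE of Linearly Correlated Sources

The source $S=(S_x,S_y)=(X,Y)$ is *linearly correlated* if $S=\sum_{j=1}^k U_j\Phi_j$, where the $\Phi_j\in\mathbb R^2$ are fixed and the $U_j$ are independent mixtures of a discrete and an absolutely continuous law. Throughout, $\mathbb E|S|^2<\infty$. This is implicit in [1]: it is used in Proposition 1 there, and the weights of the coupled algorithm are undefined without it.

Write $U_j=\Theta_jU_j^c+(1-\Theta_j)U_j^d$, where $\Theta_j\in\{0,1\}$, $U_j^c$ has a density, $U_j^d$ is discrete, and all these variables are independent. Set

$$V=\operatorname{span}\{\Phi_j:\Theta_j=1\},\qquad F=V+\sum_{j:\Theta_j=0}U_j^d\Phi_j .$$

The random flat (affine subspace) $F$ contains $S$ and takes countably many values; compare [20]. Given $(\Theta,U^d)$, either $F$ is a point or $S$ is the image of a vector with a density under an affine map onto $F$. Hence, given $F$, any fixed proper subflat of $F$ contains $S$ with probability zero.

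The RID of a random vector $R$ is $\lim_{\ell\to\infty}H(\lfloor \ell R\rfloor)/\log \ell$. With $\pi_x,\pi_y$ the coordinate projections, the rank formula [3, Theorem 2] states that

$$d(X,Y)=\mathbb E\dim V,\qquad d(X)=\mathbb E\dim\pi_xV,\qquad d(Y)=\mathbb E\dim\pi_yV. \tag{2}$$

The conditional RIDs are $d(X|Y)=d(X,Y)-d(Y)$ and $d(Y|X)=d(X,Y)-d(X)$.

Let $Z=(Z_x,Z_y)$ be standard Gaussian and independent of the source. For $o\in\{x,y\}$, define

$$\operatorname{mmse}_o(s_x,s_y)=\mathbb E\operatorname{Var}\big(S_o\,\big|\,\sqrt{s_x}X+Z_x,\ \sqrt{s_y}Y+Z_y\big).$$

This is non-increasing in each argument, since a noisier observation can be simulated from a cleaner one.

**Lemma 1.** *If (1) holds, there are $\gamma_x,\gamma_y>0$ such that*

$$\limsup_{s\to\infty}\ \gamma_os\,\operatorname{mmse}_o(\gamma_xs,\gamma_ys)<\rho_o,\qquad o\in\{x,y\}. \tag{3}$$

*Proof.* Take $(\gamma_x,\gamma_y)=(1,\gamma)$ and $\Gamma=\operatorname{diag}(1,\sqrt\gamma)$. Let $P$ be the orthogonal projection onto $\Gamma V$, and put $D_o(\gamma)=\mathbb EP_{oo}$. Taking the trace gives $D_x+D_y=d(X,Y)$.

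The entry $P_{xx}$ is $0$ if $V=\{0\}$, is $1$ if $V=\mathbb R^2$, and is $\alpha^2/(\alpha^2+\gamma\beta^2)$ if $V$ is the line spanned by $(\alpha,\beta)$. So $D_x$ is continuous, and by (2) it tends to $d(X)$ as $\gamma\to0$ and to $d(X|Y)$ as $\gamma\to\infty$. By (1), the open interval $(d(X,Y)-\rho_y,\ \rho_x)$ is nonempty, starts below $d(X)$ and ends above $d(X|Y)$. It therefore contains $D_x(\gamma)$ for some $\gamma$. For this $\gamma$ we have $D_x<\rho_x$ and $D_y<\rho_y$.

It remains to bound the left side of (3) by $D_o$. Replacing $S$ by $\Gamma S$, we may assume $\gamma=1$. The observation is then $O=S+\varepsilon Z$ with $\varepsilon=s^{-1/2}$.

Fix $R>0$ and a finite list of distinct flats, sorted by non-decreasing dimension and ending with $\mathbb R^2$. Let $\hat S$ be the orthogonal projection of $O$ onto the first listed flat within distance $R\varepsilon$ of $O$. Then

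$$|\hat S-S|/\varepsilon\le R+|Z|.$$

Let $F'$ be the first listed flat containing $S$, and let $P'$ be the projection onto its direction space. The flats before $F'$ are at positive distance from $S$. So if $|Z|\le R$, the estimator selects $F'$ for all small $\varepsilon$, and then $\hat S-S=\varepsilon P'Z$. Dominated convergence on this event gives

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-2}\,\mathbb E(\hat S_o-S_o)^2\le \mathbb EP'_{oo}+4\,\mathbb E\big[|Z|^2\mathbf 1_{|Z|>R}\big].$$

If $F$ is listed, each earlier flat meets it in a proper subflat or not at all, so $F'=F$ almost surely. Thus $\mathbb EP'_{oo}\le D_o+\mathbb P(F\text{ is not listed})$. The MMSE is at most the error of $\hat S$. Letting the list exhaust the values of $F$ and letting $R\to\infty$ proves the bound. ∎

## III. Statement of the Results

### A. Spatially Coupled Matrices and the MAMP Algorithm

We use the ensemble and the algorithm of [1], written block by block. Let $W$ be a nonnegative $L_r\times L_c$ matrix with row sums in $[\frac12,2]$ and no zero column. Split $x,y$ into blocks $x_i,y_i\in\mathbb R^N$, so that $n=NL_c$. Fix $\delta_x,\delta_y>0$ and put $M_o=\lfloor\delta_oN\rfloor$.

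The block $A_{ai}$ is an $M_x\times N$ matrix with i.i.d. $\mathsf N(0,W_{ai}/M_x)$ entries, and $B_{ai}$ is defined in the same way with $M_y$. All blocks are independent of each other and of the source. The measurement rates are $\rho_o=\delta_oL_r/L_c$.

**Definition 1.** The SE sequence starts from $\psi^o_i(1)=\operatorname{Var}(S_o)$ and obeys

$$\phi^o_a(t)=\frac1{\delta_o}\sum_iW_{ai}\psi_i^o(t),\qquad s_i^o(t)=\sum_a\frac{W_{ai}}{\phi_a^o(t)},$$

$$\psi_i^o(t+1)=\operatorname{mmse}_o\big(s_i^x(t),s_i^y(t)\big). \tag{4}$$

This starting point is one step after the initialization $\psi(0)=\infty$ of [1].

If $S_o$ is not constant, these numbers are positive and finite, because the posterior and the prior have the same null sets. A constant coordinate is known to the decoder and does not affect the estimation of the other one. In that case we omit its recursion and let $o$ range over the remaining terminal, if any.

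Let $\eta^o_{t,i}(g,h)$ be the conditional mean of $S_o$ given

$$X+Z_x/\sqrt{s^x_i(t)}=g,\qquad Y+Z_y/\sqrt{s^y_i(t)}=h.$$

It acts on vectors entry by entry, and $\langle\cdot\rangle$ denotes the average of the entries. Put $Q_{ai}^t=1/(\phi_a^x(t)s_i^x(t))$. Starting from $x^1=(\mathbb EX)\mathbf 1$, $r^0=0$ and $b^1=0$, the decoder computes for $T_X$

$$\begin{aligned}
r_a^t&=u_a-\sum_iA_{ai}x_i^t+b_a^tr_a^{t-1},\\
g_i^t&=x_i^t+\sum_aQ_{ai}^tA_{ai}^*r_a^t,\\
x_i^{t+1}&=\eta^x_{t,i}(g_i^t,h_i^t),\\
b_a^{t+1}&=\frac1{\delta_x}\sum_iW_{ai}Q_{ai}^t\big\langle\partial_1\eta^x_{t,i}(g_i^t,h_i^t)\big\rangle .
\end{aligned} \tag{5}$$

Here $h_i^t$ is the counterpart of $g_i^t$ in the parallel recursion for $T_Y$. That recursion uses $v,B,\delta_y,\phi^y,s^y,\eta^y$ and $\partial_2$, and produces $y^t$.

**Theorem 1.** *For any source with finite second moments and any fixed $t$ and $i$, almost surely as $N\to\infty$,*

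$$\frac1N\|x_i-x_i^t\|^2\to\psi_i^x(t),\qquad \frac1N\|y_i-y_i^t\|^2\to\psi_i^y(t).$$

*Proof.* See Appendix A. ∎

### B. The Decoding Wave and the Rate Region

For positive integers $K$ and $L$, take $L_c=L$, $L_r=L+K-1$ and

$$I_a=\{j:1\le j\le L,\ a-K<j\le a\},\qquad W_{ai}=\frac{\mathbf 1\{i\in I_a\}}{|I_a|}. \tag{6}$$

This matrix is band diagonal and its rows sum to one. The factors $|I_a|$ cancel in Definition 1, leaving

$$s_i^o(t)=\delta_o\sum_{k=0}^{K-1}\Big(\sum_{j\in I_{i+k}}\psi_j^o(t)\Big)^{-1}. \tag{7}$$

The following lemma is the entire analysis of the coupling.

**Lemma 2.** *Let $C,s_0>0$ and $0<\lambda<1$. Let $f:[0,\infty)\to[0,C]$ satisfy $f(s)\le\lambda/s$ for $s\ge s_0$. Choose $K$ so large that*

$$\sum_{k=0}^{K-1}\frac1{k+(1-\lambda)^{-1}}\ge Cs_0, \tag{8}$$

*and let $L$ be arbitrary. Suppose that positive numbers $m_i(t)$, for $1\le i\le L$ and $t\ge1$, satisfy $m_i(1)\le C$ and*

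$$m_i(t+1)\le f(\sigma_i(t)),\qquad \sigma_i(t):=\sum_{k=0}^{K-1}\Big(\sum_{j\in I_{i+k}}m_j(t)\Big)^{-1}.$$

*Then $m_i(t)\le C\lambda^{(t-i)_+}$ for all $i$ and $t$.*

*Proof.* The bound holds at $t=1$. Assume it at time $t$. For $i>t$, the bound at time $t+1$ follows from $f\le C$. So let $i\le t$.

First, every index in $I_{i+k}$ is at most $t+k$, so

$$\sum_{j\in I_{i+k}}m_j(t)\le C\sum_{j=-\infty}^{t+k}\lambda^{(t-j)_+}=C\Big(k+\frac1{1-\lambda}\Big).$$

Summing the reciprocals and using (8) gives $\sigma_i(t)\ge s_0$.

Second, $m_j(t)\le C\lambda^{t-j}$ for every $j$, so

$$\sum_{j\in I_{i+k}}m_j(t)\le C\lambda^{t-i}\,\frac{1+\lambda+\dots+\lambda^{K-1}}{\lambda^k}.$$

Summing the reciprocals gives $\sigma_i(t)\ge1/(C\lambda^{t-i})$.

Together, these yield $m_i(t+1)\le\lambda/\sigma_i(t)\le C\lambda^{t+1-i}$. ∎

We now obtain Theorem 3 of [1], with a rate of convergence.

**Theorem 2.** *Let $(X,Y)$ be linearly correlated, and let $\rho_x,\rho_y\in[0,1]$ satisfy (1). There are $K$, $L$, $C'<\infty$ and $\lambda\in(0,1)$ with the following property. For the ensemble with weights (6) and rates $\rho_x,\rho_y$, and for every $t$, the MAMP estimates satisfy*

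$$\lim_{N\to\infty}\frac{\|x-x^t\|^2+\|y-y^t\|^2}{n}\le C'\lambda^t\qquad\text{almost surely.}$$

*Proof.* Take $\gamma_x,\gamma_y$ from Lemma 1. Choose $\lambda\in(0,1)$ so that (3) still holds with $\lambda^2\rho_o$ in place of $\rho_o$. The function

$$f(s)=\max_o\frac{\gamma_o}{\lambda\rho_o}\operatorname{mmse}_o(\gamma_xs,\gamma_ys)$$

is bounded by $C=f(0)$, and $f(s)\le\lambda/s$ for all $s$ beyond some $s_0$.

Choose $K$ as in (8), and then $L$ with $L/(L+K-1)\ge\lambda$. Set $\delta_o=\rho_oL/(L+K-1)$. The rates are then $\rho_x,\rho_y$, and $\delta_o\ge\lambda\rho_o$. Define

$$m_i(t)=\max_o\frac{\gamma_o}{\lambda\rho_o}\psi_i^o(t),$$

so that $m_i(1)=C$. Since $\psi_j^o(t)\le\delta_om_j(t)/\gamma_o$, equation (7) gives $s_i^o(t)\ge\gamma_o\sigma_i(t)$ in both terminals. By (4) and the monotonicity of the MMSE, $m_i(t+1)\le f(\sigma_i(t))$.

Lemma 2 now gives $m_i(t)\le C\lambda^{t-L}$ for every $i$. Applying Theorem 1 and averaging over the blocks completes the proof. ∎

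**Remark 1.** The ensemble does not depend on the target distortion. Distortion $\epsilon$ is reached after $L+O(\log(1/\epsilon))$ iterations. The numbers $\gamma_o$ are not used by the decoder.

**Remark 2.** With one terminal, the same argument gives noiseless recovery of any i.i.d. source of finite variance at every rate above $\limsup_{s\to\infty}s\operatorname{mmse}(s)$. For discrete-continuous mixtures this is the threshold $d(X)$ of [5]. For laws with a singular continuous part, which are outside the setting of [1], the threshold of [5] can be smaller.

## IV. A Worked Example

Consider the source simulated in [1], where $X=U_1+U_2$ and $Y=U_2+U_3$, with $d(U_1)=d(U_3)=0.2$ and $d(U_2)=0.3$. The space $V$ is the plane with probability $0.136$, each coordinate axis with probability $0.112$, and the diagonal with probability $0.192$. Otherwise it is $\{0\}$. Hence

$$D_x(\gamma)=0.248+\frac{0.192}{1+\gamma},\qquad D_y(\gamma)=0.248+\frac{0.192\,\gamma}{1+\gamma}.$$

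The ratio $\gamma$ determines how the terminals share the cost of the samples on the diagonal. As it varies, $(D_x,D_y)$ sweeps the open segment between the corners $(0.44,0.248)$ and $(0.248,0.44)$. For instance, $\gamma=1$ covers all rates $\rho_x,\rho_y>0.344$ with one band matrix in each terminal.

The width $K$ required by (8) is exponential in $Cs_0$. It suffices for the proof but is not meant as a practical design.

## Appendix A. Derivation of the State Evolution

We prove Theorem 1. Fix a finite number of iterations and let $N$ be large. Every step is carried out in both terminals, but we display only $T_X$ and drop its superscript. Write $e_i^t=x_i-x_i^t$ and $A_{ai}=\sqrt{W_{ai}/M}\,G_{ai}$, where $G_{ai}$ has i.i.d. standard Gaussian entries.

*1) Extracting independent Gaussian vectors.* Apply Gram–Schmidt to $e_i^1,e_i^2,\dots$ to get orthonormal vectors $p_i^1,p_i^2,\dots$ with $e_i^t\in\operatorname{span}(p_i^1,\dots,p_i^t)$. If $e_i^t$ adds no new direction, choose a new orthogonal unit vector $p_i^t$ by a fixed measurable rule. Construct $q_a^1,q_a^2,\dots$ from $r_a^1,r_a^2,\dots$ in the same way.

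The recursion (5) can be run by revealing the source, then all products $G_{ai}p_i^1$, then all $G_{ai}^*q_a^1$, then all $G_{ai}p_i^2$, and so on. Consider one block and omit $a,i$. Let $P_t$ and $\Pi_t$ project onto the orthogonal complements of $p^1,\dots,p^t$ and of $q^1,\dots,q^t$, respectively. With fresh independent standard normal variables $\omega,\omega'$ for each block, define

$$\xi^t=\Pi_{t-1}Gp^t+\sum_{l<t}\omega_{tl}q^l,\qquad \zeta^t=P_tG^*q^t+\sum_{l\le t}\omega'_{tl}p^l .$$

We claim that all these vectors are standard Gaussian, independent of each other and of the source. Suppose that, given the past, the unrevealed parts $\Pi_{t-1}GP_{t-1}$ of the blocks are independent standard Gaussian matrices on their subspaces. This is true at $t=1$. Since $p^t$ is determined by the past, rotation invariance splits each part into independent Gaussian pieces $\Pi_{t-1}Gp^t$ and $\Pi_{t-1}GP_t$. Revealing $Gp^t$ discloses only the first piece. The second splits in the same way into $P_tG^*q^t$ and $\Pi_tGP_t$, which continues the induction. The variables $\omega,\omega'$ fill in the missing directions. So each $\xi^t$ and $\zeta^t$ is standard Gaussian given everything before it, which proves the claim.

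By these definitions, $q^l\cdot Gp^k$ equals $\zeta^l\cdot p^k$ if $l<k$, and $\xi^k\cdot q^l$ if $l\ge k$. Hence

$$Gp^k=\xi^k+\sum_{l<k}(\zeta^l\cdot p^k-\omega_{kl})q^l,\qquad G^*q^k=\zeta^k+\sum_{l\le k}(\xi^l\cdot q^k-\omega'_{kl})p^l .$$

Also $\zeta^l\cdot p^k=\omega'_{lk}$ for $l\ge k$, and $\xi^l\cdot q^k=\omega_{lk}$ for $l>k$. By Borel–Cantelli, all the $\omega,\omega'$ are almost surely $o(\sqrt N)$. Expanding $e^t$ and $r^t$ in their bases therefore gives, with errors measured in Euclidean norm,

$$Ge^t=\sum_{l\le t}(p^l\cdot e^t)\xi^l+\sum_{l<t}(\zeta^l\cdot e^t)q^l+o(\sqrt N)\|e^t\|, \tag{9}$$

$$G^*r^t=\sum_{l\le t}(q^l\cdot r^t)\zeta^l+\sum_{l\le t}(\xi^l\cdot r^t)p^l+o(\sqrt N)\|r^t\|. \tag{10}$$

*2) Laws of large numbers.* Convergence in the Wasserstein distance $\mathcal W_2$ is equivalent to weak convergence together with convergence of second moments. It is also equivalent to convergence of the integrals of all continuous functions of at most quadratic growth [21, Definition 6.8 and Theorem 6.9]. Almost surely, the following hold.

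- (a) In each terminal, the Gram matrix of the vectors $\xi_{ai}^l/\sqrt M$ tends to the identity.
- (b) For each $i$, form the array whose columns are $x_i$, $y_i$ and the vectors $\zeta_{ai}^l$ of both terminals. The empirical law of its $N$ rows converges in $\mathcal W_2$ to the product of the law of $S$ and a standard Gaussian law.

Indeed, Hoeffding's inequality and chi-square tail bounds, with Borel–Cantelli, handle bounded test functions and Gaussian second moments. The strong law handles the second moments of the source.

Fix an outcome for which (9), (10), (a) and (b) hold. The rest of the proof is deterministic. Write $w\approx w'$ if $\|w-w'\|=o(\sqrt N)$. Changing a column by this much does not affect a $\mathcal W_2$ limit.

*3) Induction.* We show that, for every $t$,

$$\frac{\|e_i^t\|^2}N\to\psi_i(t),\qquad r_a^t\approx\sum_i\sqrt{\frac{W_{ai}}M}\sum_{l\le t}(p_i^l\cdot e_i^t)\,\xi_{ai}^l. \tag{11}$$

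For $t=1$, this follows from (b), (9) and $r_a^1=\sum_iA_{ai}e_i^1$. Assume (11) at time $t$ in both terminals. By (a),

$$\frac{\|r_a^t\|^2}M\to\phi_a(t),\qquad \xi_{ai}^l\cdot r_a^t=\sqrt{W_{ai}M}\,(p_i^l\cdot e_i^t)+o(N)\quad(l\le t).$$

So the second sum in (10) contributes $W_{ai}e_i^t$ to $A_{ai}^*r_a^t$, up to $o(\sqrt N)$. Since $\sum_aQ_{ai}^tW_{ai}=1$, equation (5) gives

$$g_i^t\approx x_i+\sum_a\sum_{l\le t}c_{ai}^l\zeta_{ai}^l,\qquad c_{ai}^l:=Q_{ai}^t\sqrt{\frac{W_{ai}}M}\,(q_a^l\cdot r_a^t).$$

The coefficients satisfy

$$\sum_{a,l}(c_{ai}^l)^2\to\sum_a(Q_{ai}^t)^2W_{ai}\phi_a(t)=\frac1{s_i(t)}.$$

The same statements hold for $h_i^t$, with the Gaussian vectors of $T_Y$.

Consider a subsequence along which the bounded coefficients $c$ of both terminals converge. By (b), the empirical law of $(x_i,y_i,g_i^t,h_i^t)$, jointly with the $\zeta$'s, converges in $\mathcal W_2$. In the limit, these four coordinates have the law of

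$$\Big(X,\ Y,\ X+Z_x/\sqrt{s_i^x(t)},\ Y+Z_y/\sqrt{s_i^y(t)}\Big).$$

Let $\eta=\eta^x_{t,i}$. By Appendix B, the test functions $(x-\eta(g,h))^2$, $\partial_1\eta(g,h)$ and $\zeta\,(x-\eta(g,h))$ are continuous with at most quadratic growth. Their averages therefore converge to their expectations. Applying Gaussian integration by parts to the last one, we obtain

$$\frac{\|e_i^{t+1}\|^2}N\to\psi_i(t+1),\qquad \frac{\zeta_{ai}^l\cdot e_i^{t+1}}N=-c_{ai}^l\beta_i+o(1)\quad(l\le t),$$

where $\beta_i=\langle\partial_1\eta(g_i^t,h_i^t)\rangle=O(1)$. Every subsequence has a further subsequence of this kind, so both statements hold along the full sequence.

At time $t+1$, the second sum in (9) thus contributes to $\sum_iA_{ai}e_i^{t+1}$ the vector

$$\sum_i\sqrt{\frac{W_{ai}}M}\sum_{l\le t}(\zeta_{ai}^l\cdot e_i^{t+1})\,q_a^l\ \approx\ -\frac NM\sum_iW_{ai}Q_{ai}^t\beta_i\,r_a^t\ \approx\ -b_a^{t+1}r_a^t .$$

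This cancels the last term of $r_a^{t+1}=\sum_iA_{ai}e_i^{t+1}+b_a^{t+1}r_a^t$. What remains is (11) at time $t+1$. ∎

## Appendix B. Growth of the MMSE Estimator

The following bound is of the type used in [22]. Fix $s_x,s_y>0$, let $O=(X+Z_x/\sqrt{s_x},\,Y+Z_y/\sqrt{s_y})$, and let $\eta^o(z)=\mathbb E[S_o\mid O=z]$. For $z=(g,h)$, put

$$\Delta=s_x(g-X)^2+s_y(h-Y)^2 .$$

The posterior given $O=z$ is the prior reweighted by $e^{-\Delta/2}$. A decreasing function of $\Delta$ has nonpositive covariance with $\Delta$, so

$$\mathbb E[\Delta\mid O=z]=\frac{\mathbb E[\Delta e^{-\Delta/2}]}{\mathbb E[e^{-\Delta/2}]}\le\mathbb E\Delta\le c\,(1+|z|^2)$$

for a constant $c$. By Jensen's inequality, $\eta^x$ and $\eta^y$ grow at most linearly. Differentiation under the expectation shows that they are smooth, with

$$\partial_1\eta^x(z)=s_x\operatorname{Var}(X\mid O=z),\qquad \partial_2\eta^y(z)=s_y\operatorname{Var}(Y\mid O=z).$$

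Both derivatives lie between $0$ and $\mathbb E[\Delta\mid O=z]$, so they grow at most quadratically. These bounds justify the test functions and the integration by parts in Appendix A, with no Lipschitz assumption on the estimator.
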